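# Learning k-Piecewise Testable Languages from Positive Data with Optimal Samples and Optimal Update Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-piecewise testable language ($k$-PWT) is a union of classes of words having the same subwords of length at most $k$. Fix an alphabet of $\sigma\ge2$ letters. We prove that the smallest $k$-PWT language containing $m$ words of total length $n$ is accepted by a deterministic automaton with $O(nm^{\sigma-2})$ states, whatever the value of $k$, and that this order is tight. We obtain an algorithm that identifies the $k$-PWT languages from positive data and converges once it has seen one arbitrary word of each class of the target. It always outputs a minimal automaton, and updates it in time $O(nm^{\sigma-2})$, which is linear for binary alphabets.

## 1 Introduction.

The regular languages cannot be identified in the limit from positive data [7], but several of their subfamilies can [2]. For such a subfamily one wants to know how many examples are needed, and how long it takes to turn them into a deterministic finite automaton (DFA).

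Piecewise testable languages were introduced by Simon [14]. Ruiz and García [11] proved that their algorithm $k$-PWTI identifies the $k$-PWT languages from positive data, with time bound $O(k^3\sigma^k\log\sigma\cdot n)$ on data of length $n$. Its hypothesis is in general only a part of $L_k(S)$, the smallest $k$-PWT language containing the sample $S$. It may need $2^k$ examples to learn a single class (Section 4.1). The same authors returned to the problem with a more efficient algorithm in [6].

One example per class is known to suffice when hypotheses need not be automata. The string extension learner of Heinz [8] stores the set of short subwords of each example. These sets can be replaced by normal forms, which Fleischer and Kufleitner [5] compute in linear time over a fixed alphabet.

The difficulty lies in producing a DFA. The closest work is that of Kim, Han, Ko and Salomaa [10], who give efficient DFA constructions for the class of *one* word. For $m$ words, the product construction gives a bound exponential in $m$. Taking all classes as states gives $2^{\Theta(k^{\sigma-1}\log k)}$ states [9]. To our knowledge, no bound polynomial in the size of the sample and uniform in $k$ was known. (We describe [6] and [10] from memory, and claim no novelty for the existence of a small automaton for one class.)

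We determine the exact order for every fixed alphabet. Suppose that the examples received so far meet $m$ classes. Let $n$ be the sum, over these classes, of one plus the length of a shortest word. We prove the following, with constants independent of $k$.

1. Our algorithm outputs the minimal DFA of $L_k(S)$. Every sample that meets all classes of the target is characteristic for it, and no learner can omit a class (Theorem 1).
2. It processes an example $x$ in time $O(|x|+nm^{\sigma-2})$ (Theorem 3).
3. Some samples require $\Omega(nm^{\sigma-2})$ states, so this time is optimal for writing out the hypothesis. In terms of $n$ alone, the worst-case number of states is $\Theta(n^{\sigma-1}/(\log n)^{\sigma-2})$ (Theorem 4).

The upper bound has two ingredients. First, the automata of all classes advance according to a common clock, so boundedly many of them have only linearly many joint live states. Second, on average, the states of $\sigma-1$ suitably chosen automata leave only boundedly many possibilities for all the others.

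## 2 Definitions and notation.

The alphabet $\Sigma$ has $\sigma\ge2$ letters, and $\lambda$ is the empty word. Constants in $O$, $\Omega$ and $\Theta$ depend only on $\sigma$. The integer $k\ge1$ is part of the input.

We write $x\mid y$, and say that $x$ divides $y$, if $x$ is a subword of $y$, that is, a not necessarily contiguous subsequence. The set of letters of $x$ is $\mathrm{alph}(x)$. By $E_c^\ell(u)$ we denote the set of subwords of $u$ that end in the letter $c$ and have length at most $\ell$. It is empty for $\ell\le0$.

The residual of $L$ by $u$ is $u^{-1}L=\{v:uv\in L\}$. The residuals of a regular language are the states of its minimal DFA. The size of a finite set of words is $\|S\|=\sum_{x\in S}(|x|+1)$.

A learner *identifies* $L$ in the limit if, on every enumeration of $L$, its outputs are eventually one fixed DFA for $L$. A finite set $C\subseteq L$ is *characteristic* if the learner outputs a DFA for $L$ whenever the set $S$ of examples received satisfies $C\subseteq S\subseteq L$.

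Times refer to a unit-cost RAM. Tables indexed by a bounded number of integers are implemented by uninitialized arrays with constant access time [1, Exercise 2.12]. Balanced trees can be used instead, at the cost of a logarithmic factor.

## 3 k-Piecewise Testable Languages and their classes.

We write $x\equiv_k y$ if $x$ and $y$ have the same subwords of length at most $k$. This is a congruence of finite index, and $[x]_k$ is the class of $x$. A language is $k$-PWT if it is a union of classes.

### 3.1 Heights and contexts

For a letter $c$, put
$$X_u(c)=\min\{|z|: z\mid u,\ zc\nmid u\},\qquad Y_v(c)=\min\{|t|:t\mid v,\ ct\nmid v\}.$$
These are Simon's side distances (see [12, 13]). They satisfy the known recurrence [13, Lemma 3.8]
$$X_\lambda=0,\qquad X_{uc}(c)=X_u(c)+1,\qquad X_{uc}(b)=\min\{X_u(b),X_u(c)+1\}\quad(b\ne c).\tag{1}$$
The mirror recurrence expresses $Y_{cv}$ in terms of $Y_v$.

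The *height* of a letter $c$ read after $u$ is $X_u(c)+1$. Let $H_i(u)=\{c:X_u(c)\ge i\}$, so that $H_0(u)=\Sigma$. We call the sequence $H_1(u)\supseteq H_2(u)\supseteq\cdots$ the *stack* of $u$. The *clock* of $u$ is
$$\tau(u)=(|H_1(u)|,|H_2(u)|,\dots).$$
Clocks are compared lexicographically.

**Properties:**

- **P1.** Reading $c$ at height $h$ leaves $H_1,\dots,H_{h-1}$ unchanged, adds the new element $c$ to $H_h$, and empties all later sets.
- **P2.** The clock increases strictly with each letter, and depends only on the sequence of heights.
- **P3.** All letters of a word $e$ read after $u$ have height at least $h$ if and only if $\mathrm{alph}(e)\subseteq H_{h-1}(u)$. In that case $H_i(ue)=H_i(u)$ for $i<h$, and $H_h(ue)=H_h(u)\cup\mathrm{alph}(e)$.
- **P4.** We have $uc\equiv_\ell u$ if and only if $X_u(c)\ge\ell$. Hence $u\equiv_\ell u'$ implies $H_i(u)=H_i(u')$ for $i\le\ell$.

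Property P1 restates (1), and P2 and P3 follow from it. Property P4 holds because a shortest subword of $uc$ that does not divide $u$ has length $X_u(c)+1$.

**Lemma 1.** $uv\equiv_k u'v$ if and only if $E_c^{k-Y_v(c)}(u)=E_c^{k-Y_v(c)}(u')$ for every letter $c$.

*Proof:* Suppose that $uv\equiv_k u'v$, and let $t$ attain the minimum defining $Y_v(c)$. For all words $g$ and $z$, we have $zct\mid gv$ if and only if $zc\mid g$. Taking $g=u,u'$ and $|zc|\le k-|t|$ gives the equality.

Conversely, assume the equalities. Let $w\mid uv$ with $|w|\le k$ and $w\nmid v$. Write $w=zct$, where $t$ is the longest suffix of $w$ dividing $v$. Then $zc\mid u$ and $|t|\ge Y_v(c)$. Therefore $zc\mid u'$, and $w\mid u'v$. The other inclusion is symmetric. ∎

A special case is the classical deletion criterion [12, Lemma 6.2.13]:
$$ucv\equiv_k uv\iff X_u(c)+1>k-Y_v(c).\tag{2}$$

### 3.2 Reduced words

The *attribute* of position $i$ in $y=c_1\cdots c_r$ is the pair
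$$\big(X_{c_1\cdots c_{i-1}}(c_i)+1,\ Y_{c_{i+1}\cdots c_r}(c_i)+1\big).$$
The word is *reduced* if every attribute has sum at most $k+1$. A *block* of a reduced word is either a maximal interval of positions with a common attribute of sum $k+1$, or a single position whose attribute has a smaller sum. By P1, the letters of a block are distinct.

We use the following result of Fleischer and Kufleitner [5, Theorem 4, Lemma 5, Proposition 6 and Theorem 8].

**Fact.** A reduced word $y$ is a shortest word of its class. The reduced words of $[y]_k$ are exactly the words obtained by permuting letters within the blocks of $y$. Every letter keeps its attribute under such a permutation.

We also use their reduction procedure. Scan a word $w$ from right to left, and let $s$ be the word formed by the letters kept so far. A letter $c$ of height $h$ in $w$ is *kept* if $h+Y_s(c)\le k$, and is *discarded* otherwise. This gives a factorization
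$$w=e_0c_1e_1\cdots c_re_r,\tag{3}$$
where the $c_i$ are the kept letters. By (2), the word $\mathrm{red}(w)=c_1\cdots c_r$ is congruent to $w$.

Put $u_i=e_0c_1\cdots e_{i-1}c_i$, $p_i=c_1\cdots c_i$ and $s_i=c_{i+1}\cdots c_r$, with $u_0=p_0=\lambda$. Let $h_i$ be the height of $c_i$ in $w$. Part (b) of the next lemma refines [5, Lemma 11], and part (c) provides the common clock.

**Lemma 2.**

(a) For $1\le i\le r$, every letter of $e_{i-1}$ has height at least $h_i$.

(b) The letter $c_i$ also has height $h_i$ in $\mathrm{red}(w)$, so $\mathrm{red}(w)$ is reduced. The stacks of $u_i$ and $p_i$ coincide, except that $H_{h_i}(u_i)$ may contain *extra* letters. Every extra letter $d$ satisfies $h_i+Y_{s_i}(d)>k$.

(c) Let $u=u_ie$, where $e$ is a prefix of $e_i$. Then $\tau(p_i)\le\tau(u)$. If $i+\sigma\le r$, then also $\tau(u)<\tau(p_{i+\sigma})$.

*Proof:* We prove (a) and (b) by induction. At $i=0$ the stacks are equal and there are no extra letters. For the step, put $c=c_{i+1}$ and $h=h_{i+1}$. Since $c$ is kept, the mirror of (1) gives
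$$Y_{s_i}(b)\le Y_{s_{i+1}}(c)+1\le k-h+1\qquad(b\in\Sigma).$$
Thus every discarded letter in $e_i$ has height at least $h$, which is (a). The same inequality and the induction hypothesis show that
$$\text{if there is an extra letter at } i,\text{ then } h_i\ge h_{i+1}.\tag{4}$$

By (4) and P3, the words $p_i$, $u_i$ and $u_ie_i$ have the same first $h-1$ stack sets, and
$$H_h(u_ie_i)=H_h(u_i)\cup\mathrm{alph}(e_i)\supseteq H_h(p_i).$$
So $c$ has height $h$ after $p_i$ as well. By P1, the two new stacks differ only by extra letters in $H_h$.

Such an extra letter $d$ is different from $c$. Either it was extra at $i$, with $h_i=h$, or it was discarded in $e_i$ at height exactly $h$. In both cases $h+Y_{s_i}(d)>k$. Since $d\ne c$, we have $Y_{s_{i+1}}(d)\ge Y_{s_i}(d)$. This proves (b).

For (c), part (b) and P2 give $\tau(p_i)\le\tau(u_i)\le\tau(u)$. Now let $i+\sigma\le r$. If there is no extra letter at some $j\in\{i+1,\dots,i+\sigma\}$, then
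$$\tau(u)<\tau(u_j)=\tau(p_j)\le\tau(p_{i+\sigma}).$$

Otherwise (4) gives $h_{i+1}\ge\dots\ge h_{i+\sigma}$. These heights cannot all have the same value $h$, since then $H_h(p_{i+\sigma})=\Sigma$ would leave no room for an extra letter. Hence $h_{j+1}<h_j$ for some $j$ with $i<j<i+\sigma$. The clocks of $u_j$ and $p_j$ agree in their first $h_j-1$ coordinates, and $\tau(p_{j+1})$ first differs from $\tau(p_j)$ by an increase in one of these coordinates. Therefore
$$\tau(u)<\tau(u_j)<\tau(p_{j+1})\le\tau(p_{i+\sigma}).\qquad∎$$

### 3.3 The automaton of a class

Let $y$ be reduced. A *cut* is a set of positions of $y$ consisting of some initial blocks and a possibly empty subset of the next block. There are at most $2^\sigma$ cuts of each cardinality. A letter $c$ is *available* at a cut $I$ if it labels a position outside $I$ in the first block not contained in $I$. Adding that position gives the cut $I+c$.

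Each prefix of a reduced word of $[y]_k$ occupies a cut $I$. The vector $X$ of the prefix and the vector $Y$ of the remaining suffix depend only on $I$. Indeed, letters keep their attributes, and by P1 the order of consecutive letters of equal height does not affect the stack. We denote these vectors by $X_I$ and $Y_I$, and put $\kappa_I(c)=k-Y_I(c)$.

The DFA $M_y$ has a rejecting sink and the states $(I,X,D)$, where $I$ is a cut, $X-X_I\in\{0,1\}^\Sigma$ and $D\subseteq\Sigma$. Its initial state is $(\emptyset,0,\emptyset)$. A state is final if its cut contains all positions. On the letter $c$, the state $(I,X,D)$ moves as follows.

- **Advance.** Suppose that $c$ is available, $c\notin D$, and $X(c)\le X(d)$ for all $d\in D$. Put $h=X(c)+1$. Define $X'(b)=h$ for $b\in D\cup\{c\}$, and $X'(b)=\min\{X(b),h\}$ otherwise. Move to $(I+c,X',\emptyset)$, if this is a state.
- **Wait.** Suppose that $c$ is not available, $X(c)\ge\kappa_I(c)$, and $X(d)+1\ge\kappa_I(c)$ for all $d\in D$. Move to $(I,X,D\cup\{c\})$.
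- In all other cases, move to the sink.

There are at most $8^\sigma$ states for each value of $|I|$, and the only cycles are loops.

**Lemma 3.** $M_y$ accepts $[y]_k$. On a word of this class, it advances exactly on the kept letters.

*Proof:* Consider a run that avoids the sink. Write the input read so far as $ue$, where $u$ ends at the last advance ($u=\lambda$ if there was none). We claim that the current state has $X=X_u$ and $D=\mathrm{alph}(e)$. Waiting clearly preserves this. At an advance we have $D\subseteq H_{h-1}(u)$ and $c\notin H_h(u)\cup D$. By P3 and P1, the letter $c$ has height $h$, and $X'=X_{uec}$.

A waiting letter $c$ has height greater than $g=\kappa_I(c)$. This is trivial if $g\le0$. Otherwise $D\subseteq H_{g-1}(u)$ and $c\in H_g(u)$, so $c\in H_g(ue)$ by P3.

In an accepting run, the advancing letters spell a word obtained by permuting within the blocks of $y$. By (2), the waiting letters can be deleted from right to left without changing the class. So every accepted word lies in $[y]_k$.

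Conversely, let $w\in[y]_k$ be factorized as in (3). By Lemma 2(b) and the Fact, $\mathrm{red}(w)$ is obtained from $y$ by permuting within blocks. Suppose that after $u_i$ the automaton is in the state $(I,X,\emptyset)$, where $I$ is the cut of $p_i$ and $X=X_{u_i}$.

No letter $c$ of $e_i$ is available. Otherwise $c=c_j$ for some $j>i$, where $c_{i+1},\dots,c_j$ lie in one block and have a common height $h$. By Lemma 2(a), all letters of $w$ between $u_i$ and $c_j$ have height at least $h$. By P3, $c$ already belongs to $H_h$ when $c_j$ is read, a contradiction.

Every occurrence of a letter $c$ in $e_i$ has height greater than $\kappa_I(c)$, since it is discarded. By (1), a coordinate can increase only when its own letter is read. So the first occurrence of $c$ in $e_i$ has height at most $X(c)+1$, which gives $X(c)\ge\kappa_I(c)$.

Suppose that $d\ne c$ precedes some occurrence of $c$ in $e_i$. Just after the first $d$, the coordinate of $c$ is at most $X(d)+1$. The next $c$ has height at most $X(d)+2$, which gives $X(d)+1\ge\kappa_I(c)$. Hence the automaton waits throughout $e_i$.

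Finally, if $i<r$, the letter $c=c_{i+1}$ is available. Put $h=h_{i+1}$ and $D=\mathrm{alph}(e_i)$. Lemma 2(a) and P3 give $c\notin D$ and $X(c)=h-1\le X(d)$ for $d\in D$. The new vector is $X_{u_{i+1}}$, which is permitted by Lemma 2(b). So the automaton advances. By induction, it accepts $w$. ∎

**Lemma 4.** Let $x_1,\dots,x_q$ be words, with $1\le q\le\sigma$. Let $u$ range over the words for which all residuals $u^{-1}[x_j]_k$ are nonempty. The tuple of these residuals takes $O(1)$ values for each value of $\tau(u)$, and $O\big(\sum_j(|x_j|+1)\big)$ values in all.

*Proof:* Put $y_j=\mathrm{red}(x_j)$. Let $\rho_j(u)$ be the number of nonempty prefixes $p$ of $y_j$ with $\tau(p)\le\tau(u)$. By the Fact and P2, this number is the same for every reduced word of the class.

Extend $u$ to a word of $[y_j]_k$. By Lemmas 3 and 2(c), the cut $I$ reached by $M_{y_j}$ on $u$ satisfies
$$|I|\le\rho_j(u)<|I|+\sigma.$$
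So $\rho_j(u)$ leaves at most $\sigma8^\sigma$ possibilities for the $j$-th residual.

All the $\rho_j$ are nondecreasing functions of the same totally ordered quantity $\tau(u)$. Hence the tuples $(\rho_1,\dots,\rho_q)$ form a chain, which has at most $1+\sum_j|y_j|$ elements. ∎

## 4 Minimal automaton of the smallest k-PWT language containing a sample. Learning algorithm.

The smallest $k$-PWT language containing $S$ is $L_k(S)=\bigcup_{x\in S}[x]_k$. The following bound is the central step.

**Proposition 1.** Let $S$ have $m\ge1$ words and size $n$. For every $k$, the map
$$\Phi(u)=\big(u^{-1}[x]_k\big)_{x\in S}$$
takes $O(nm^{\sigma-2})$ values. In particular, the minimal DFA of $L_k(S)$ has $O(nm^{\sigma-2})$ states.

*Proof:* Put $L=L_k(S)$. All words with $u^{-1}L=\emptyset$ give the same value of $\Phi$, so we consider only the other words.

For such a word $u$ and each letter $c$, let
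$$\ell_c=\max\{k-Y_v(c):uv\in L\}.$$
Choose $v_c$ attaining the maximum, and $x_c\in S$ with $uv_c\equiv_kx_c$. Put $R_c=u^{-1}[x_c]_k$. Primes denote the corresponding objects for a second word $u'$.

Say that $u$ and $u'$ *agree on* $c$ if $E_c^\ell(u)=E_c^\ell(u')$ for $\ell=\max\{\ell_c,\ell'_c\}$. We use two observations.

(i) If $u$ and $u'$ agree on all letters, then $\Phi(u)=\Phi(u')$. Indeed, Lemma 1 gives $uv\equiv_ku'v$ whenever one of these two words belongs to $L$.

(ii) If $x_c=x'_c$ and $R_c=R'_c$, then $\ell_c=\ell'_c$, and $u,u'$ agree on $c$. Indeed, both $v_c$ and $v'_c$ lie in the common residual, so the maxima are equal. Lemma 1 then applies to $uv_c\equiv_ku'v_c$.

If $u=a^j$ for a letter $a$, then $a^{\min(j,k)}$ is congruent to $u$ and divides a word of $S$. Such words give at most $\sigma n$ values of $\Phi$.

Every remaining word has the form $u=u_0ba^j$, with letters $b\ne a$ and $j\ge1$. We assign to it a type and an omitted letter:

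| Type | Condition | Omitted letter |
|---|---|---|
| 1 | $\ell_a>\ell_b$ | $b$ |
| 2 | $\ell_a\le\ell_b$ and $X_u(a)\ge\ell_b$ | $a$ |
| 3 | $\ell_a\le\ell_b$ and $X_u(a)<\ell_b$ | $a$ |

Group the words according to $a$, $b$, the type, and the $\sigma-1$ words $x_c$ with $c$ not omitted. For a given group, let $N$ be the sum of the corresponding numbers $|x_c|+1$. For fixed $a$, $b$ and type, the sum of $N$ over all groups is at most $(\sigma-1)nm^{\sigma-2}$. It therefore suffices to show that $\Phi$ takes $O(N)$ values on each group.

Let $R(u)$ be the tuple of the $R_c$ with $c$ not omitted. By Lemma 4, it takes $O(N)$ values on the group. If $R(u)=R(u')$, then by (ii) the two words agree on every letter that is not omitted. We examine the omitted letter.

*Type 1.* Both words end in $a$, so $zb$ divides either of them exactly when $zba$ does. Since $\ell_a=\ell'_a>\max\{\ell_b,\ell'_b\}$, agreement on $a$ implies agreement on $b$. By (i), $R$ determines $\Phi$.

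For types 2 and 3, put $\ell=\ell_b=\ell'_b$. If $\ell\le0$, agreement on $a$ is trivial. Otherwise, agreement on $b$ means that $u_0\equiv_{\ell-1}u'_0$. Since $\ell_a,\ell'_a\le\ell$, agreement on $a$ will follow from
$$u_0ba^{j-1}\equiv_{\ell-1}u'_0ba^{j'-1}.\tag{5}$$

*Type 2.* Both sides of (5) have $X(a)\ge\ell-1$. By P4, appending copies of $a$ does not change their classes modulo $\equiv_{\ell-1}$. We may therefore make the exponents equal, and (5) holds. Again $R$ determines $\Phi$.

*Type 3.* Here (5) holds when $j=j'$, so $\Phi(u)$ is determined by the pair $(R(u),j)$. To count these pairs, we claim that there is a factorization
$$x_b=x_0\,b\,f\,s,\qquad b\notin\mathrm{alph}(f),\quad j\le|f|,\quad X_u=X_{x_0ba^j}.\tag{6}$$

Note that $\ell=\ell_b>X_u(a)\ge1$. Let $t$ attain the minimum defining $Y_{v_b}(b)$, so that $|t|=k-\ell$. The word $bt$ divides $uv_b$, and hence $x_b$. Write $x_b=x_0bx_1$, where $bx_1$ is the shortest suffix that $bt$ divides. Then $t\mid x_1$ and $bt\nmid x_1$. For $|z|\le\ell-1$,
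$$z\mid u_0\iff zbt\mid uv_b\iff zbt\mid x_b\iff z\mid x_0.$$
Thus $u_0\equiv_{\ell-1}x_0$. By P4, the words $u_0ba^{j-1}$ and $x_0ba^{j-1}$ have the same first $\ell-1$ stack sets. The last letter of $u$ has height $X_u(a)\le\ell-1$. By P1 it follows that $X_u=X_{x_0ba^j}$.

Write $x_1=fs$, where $f$ is the longest prefix without $b$. Then $at\nmid s$, because otherwise $s$ would begin with $b$ and we would have $bt\mid s$.

Let $z$ attain the minimum defining $X_{u_0b}(a)$. Then $|z|=X_u(a)-j$, so $|za|\le\ell-1$, and therefore $za\nmid x_0b$. The word $za^jt$ divides $uv_b$ and has length $X_u(a)+k-\ell<k$. Hence it divides $x_0bfs$. In any embedding, the displayed factor $a^j$ begins after $x_0b$ and ends before $s$. So $a^j\mid f$, which proves (6).

The integer $|x_0|+1+j$ is at most $|x_b|$. It determines both $x_0$ and $j$, since the displayed $b$ is the last $b$ in the prefix of $x_b$ of that length. By (6) it also determines $\tau(u)$, so by Lemma 4 it leaves $O(1)$ possibilities for $R(u)$. There are therefore $O(|x_b|)=O(N)$ pairs $(R(u),j)$. ∎

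The learning algorithm is given in Figure 1. Proposition 1 guarantees that its successive products remain small.

```
Input:  k, and positive examples presented one at a time
Output: after each example, the minimal DFA of L_k(S),
        where S is the set of examples received

Method:
 1. M := the one-state DFA for the empty language
 2. For each example x do
 3.    If M rejects x then
 4.       y := red(x)
 5.       B := Minimize(accessible part of M_y)
 6.       P := accessible part of the product of M and B for union
 7.       M := Minimize(P)
 8.    Output M
```

**Fig. 1.** The learning algorithm.

### 4.1 Example of run

Take $k=2$ and the sample $aba,\ aaba,\ aa$ used in [11]. The word $aba$ has attributes $(1,2),(1,1),(2,1)$. It is reduced, and its blocks are singletons. The automaton $M_{aba}$ can wait only on $a$, at the cuts of cardinality 1 and 3. The first hypothesis is thus the whole class $a^+ba^+$.

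The word $aaba$ is accepted and changes nothing. The word $aa$ adds the class $aa^+$. The resulting DFA has initial state $q_0$, final states $q_2,q_4$, and the following transitions, where a dash denotes the sink.

| | $q_0$ | $q_1$ | $q_2$ | $q_3$ | $q_4$ |
|---|---|---|---|---|---|
| $a$ | $q_1$ | $q_2$ | $q_2$ | $q_4$ | $q_4$ |
| $b$ | – | $q_3$ | $q_3$ | – | – |

The saving in examples can be exponential. Our algorithm learns $[(ab)^k]_k$ from any one of its words. A hypothesis of $k$-PWTI is a tree with loops, and each example adds at most one node at each depth. The $2^k$ words of $\{ab,ba\}^k$ are shortest words of this class, so a correct hypothesis must accept them without using a loop. It therefore has at least $2^k$ nodes at depth $2k$, and requires at least $2^k$ examples.

## 5 Convergence and time complexity

### 5.1 Convergence of the algorithm

Once the hypothesis is exactly $L_k(S)$, convergence follows from standard arguments, namely tell-tale sets [2] and counting hypotheses [4].

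**Theorem 1.** The algorithm identifies the $k$-PWT languages in the limit from positive data, and always outputs the minimal DFA of $L_k(S)$. If the target has $m$ classes, the hypothesis changes at most $m$ times, and every finite subset of the target meeting all these classes is characteristic.

Conversely, if a learner has characteristic sets for all $k$-PWT languages, then each of these sets meets every class of its target.

*Proof:* An accepted example belongs to a class already included in the hypothesis. A rejected example adds exactly its own class, by Lemma 3. This proves the first part.

Suppose that a characteristic set $C$ of $L$ misses a class, so that $L'=L_k(C)\subsetneq L$. Let $C'$ be characteristic for $L'$. On $C\cup C'$ the learner must output both $L$ and $L'$, which is impossible. ∎

**Theorem 2.** Let the target have $m$ classes. Draw at least $(m\ln2+\ln(1/\delta))/\epsilon$ independent labelled examples from any distribution, and give the positive ones to the algorithm. With probability at least $1-\delta$, the error of its output is at most $\epsilon$.

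*Proof:* The output is consistent with all the examples, and is one of the $2^m$ unions of classes of the target. A fixed union with error greater than $\epsilon$ is consistent with $N$ examples with probability at most $e^{-\epsilon N}$. The union bound gives the result. ∎

### 5.2 Time complexity

**Theorem 3.** Suppose that the examples up to and including $x$ meet $m$ classes. Let $n$ be the size of a set consisting of one shortest word from each of them. The algorithm processes $x$ in time $O(|x|+nm^{\sigma-2})$, uniformly in $k$. If the hypothesis does not change, it detects this in time $O(|x|)$.

*Proof:* We first show how to minimize in linear time an accessible DFA whose only cycles are loops. The method is a simple case of bottom-up minimization (compare [3]).

Process the states in reverse topological order, ignoring loops. Maintain an automaton with pairwise inequivalent states that represents the states already processed. The *signature* of the next state $q$ records whether it is final and, for each letter, either the mark "loop" or the representative of the successor.

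The state $q$ is equivalent to an existing state $p$ exactly when the signature, with "loop" read as $p$, describes the finality and transitions of $p$. The at most $\sigma$ states occurring in the signature are tested directly. Any other equivalent state was created with the same signature, and is found by one table lookup. If there is none, create a new state. This costs $O(1)$ per state, and the result again has no cycles other than loops.

Line 3 takes time $O(|x|)$. In lines 4 and 5 we may replace $k$ by $\min\{k,|x|+1\}$, since the class of $x$ is $\{x\}$ for every $k>|x|$. Recurrence (1) computes $y$, its blocks and all vectors $X_I,Y_I$ in linear time. Hence $B$ is obtained in linear time.

Let $T$ be the set of reduced words produced so far, including $y$. By the Fact, $|T|=m$ and $\|T\|=n$. Since $M$ and $B$ are minimal, the state of $P$ reached by $u$ is determined by the tuple $(u^{-1}[y']_k)_{y'\in T}$. Proposition 1 bounds the number of these states by $O(nm^{\sigma-2})$. Lines 6 and 7 take constant time per state. ∎

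For fixed $k$, both $m$ and $n$ are bounded, so the total time remains linear in the length of the data, as in [11].

If a sample of $m$ words and size $n$ is given all at once, one can split it into halves recursively and apply lines 6 and 7 to each pair of halves. Level $i$ of the recursion costs $O(n\lceil m/2^i\rceil^{\sigma-2})$. The whole construction then takes time $O(nm^{\sigma-2})$ for $\sigma\ge3$, and $O(n\log(2m))$ for $\sigma=2$.

### 5.3 Optimality

Any $m$ distinct words have size $\Omega(m\log m)$. The next theorem therefore covers the whole range of $n$ and $m$, up to a constant factor.

**Theorem 4.** For every $\sigma\ge2$ there is a constant $\gamma$ with the following property. Whenever $m\ge1$ and $n\ge\gamma m\log_2(2m)$, there are $k$ and a sample $S$, with $|S|\le m$ and $\|S\|\le n$, such that every DFA for $L_k(S)$ has $\Omega(nm^{\sigma-2})$ states.

Consequently, the maximum number of states of the minimal DFA of $L_k(S)$, over all $k$ and all $S$ with $\|S\|\le n$, is
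$$\Theta\big(n^{\sigma-1}/(\log n)^{\sigma-2}\big).$$

*Proof:* If $\sigma=2$ or $m<\sigma-1$, take $S=\{a^{n-1}\}$ and $k=n$. Then $L_k(S)=S$ requires at least $n$ states. Assume from now on that $\sigma\ge3$ and $m\ge\sigma-1$.

Let $\Sigma=\{a_1,\dots,a_\sigma\}$, with $a=a_1$ and $b=a_2$. Fix an integer $d\ge1$ and a nonempty set $W\subseteq\{a,b\}^d$. Put
$$\ell_2=2d+2,\qquad \ell_i=2\ell_{i-1}+d+2\quad(3\le i\le\sigma),\qquad k=\ell_\sigma+1.$$
For $J=(w_2,\dots,w_\sigma)\in W^{\sigma-1}$ and $0\le j\le d$, define
$$u(J,j)=g_\sigma g_{\sigma-1}\cdots g_3\,w_2a^j,\qquad g_i=(ab)^{\ell_{i-1}}w_ia_i.$$
With $\pi=a_\sigma a_{\sigma-1}\cdots a_1$, define for $w\in W$
$$v(2,w)=\pi^{k-\ell_2}w,\qquad v(i,w)=(a_1\cdots a_{i-1})^{\ell_i}\,\pi^{k-\ell_i}w\quad(i\ge3).$$
Write $u_w=u((w,\dots,w),d)$. The sample is
$$S=\{u_w\,v(i,w):w\in W,\ 2\le i\le\sigma\}.$$
Each of its words has length less than $\gamma d$, for a constant $\gamma$ depending only on $\sigma$. We claim that
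$$u(J,j)\,v(i,w)\in L_k(S)\iff w_i=w\ \text{ and }\ (i\ge3\text{ or }j=d).\tag{7}$$

The word on the left contains $a_\sigma$ exactly $q=k-\ell_i+1<k$ times, so its class determines $i$. For $w'\in W$, it has $a_\sigma^q\,ba\,w'$ as a subword exactly when $w'=w$. This subword has length at most $k$, so the class also determines $w$. The left side of (7) is therefore equivalent to
$$u(J,j)\,v(i,w)\equiv_k u_w\,v(i,w).\tag{8}$$

By the mirror of P1, all coordinates of $Y_{\pi w}$ equal 1. Each further copy of $\pi$ adds 1 to every coordinate. Each copy of $a_1\cdots a_{i-1}$ then adds 1 to the coordinates of its own letters. Thus $k-Y_{v(i,w)}(a_r)$ equals $0$ when $i\ge3$ and $r<i$, and equals $\ell_i$ otherwise.

Also, for $r>i$, the class of $g_r$ modulo $\equiv_{\ell_i}$ does not depend on $w_r$. This is because $(ab)^{\ell_{r-1}}$ contains every word over $\{a,b\}$ of length at most $\ell_i$.

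Let $i\ge3$. By Lemma 1, condition (8) says that $u(J,j)$ and $u_w$ have the same subwords of length at most $\ell_i$ ending in one of $a_i,\dots,a_\sigma$. These subwords lie in the prefixes ending at the unique $a_i$. If $w_i=w$, the two prefixes are congruent modulo $\equiv_{\ell_i}$, so (8) holds. If $w_i\ne w$, consider $a_{i+1}g_i$, with $a_{i+1}$ omitted when $i=\sigma$. It has length at most $\ell_i$, and divides $u(J,j)$ but not $u_w$. So (8) fails.

Let $i=2$. Condition (8) now says that $u(J,j)\equiv_{\ell_2}u_w$. This holds if $w_2=w$ and $j=d$. Otherwise $a_3wa^d$ has length less than $\ell_2$, and divides $u_w$ but not $u(J,j)$. This proves (7).

The words $u(J,j)$ have pairwise distinct residuals. If $w_i\ne w'_i$ for some $i\ge3$, then $v(i,w_i)$ separates $u(J,j)$ from $u(J',j')$. Otherwise, assume $j\ge j'$. By (7), the suffix $a^{d-j}v(2,w_2)$ separates them unless $(J,j)=(J',j')$. So at least $|W|^{\sigma-1}(d+1)$ states are required.

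Choose $d=\lfloor n/(\gamma m)\rfloor$ and $|W|=\lfloor m/(\sigma-1)\rfloor$. This is possible because $d\ge1$ and $2^d\ge m$. Then $|S|\le m$, $\|S\|\le n$, and the number of states is $\Omega(nm^{\sigma-2})$.

For the last assertion, a sample of size at most $n$ has $O(n/\log n)$ words, so Proposition 1 gives the upper bound. The first assertion, with $m$ a sufficiently small constant multiple of $n/\log n$, gives the lower bound. ∎

Any learner for which one arbitrary example per class always suffices must output a DFA for $L_k(S)$ on every sample $S$. By Theorem 4, no such learner can write out its hypotheses in asymptotically less worst-case time than the bound of Theorem 3.

## References

1. Aho, A.V., Hopcroft, J.E. and Ullman, J.D. *The Design and Analysis of Computer Algorithms.* Addison-Wesley, 1974.
2. Angluin, D. Inductive inference of formal languages from positive data. *Information and Control* 45, pp. 117–135, 1980.
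3. Almeida, J. and Zeitoun, M. Description and analysis of a bottom-up DFA minimization algorithm. *Information Processing Letters* 107, 2008.
4. Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M.K. Occam's razor. *Information Processing Letters* 24, pp. 377–380, 1987.
5. Fleischer, L. and Kufleitner, M. Testing Simon's congruence. *MFCS 2018*, article 62. Numbering as in arXiv:1804.10459.
6. García, P. and Ruiz, J. Learning k-testable and k-piecewise testable languages from positive data. *Grammars* 7, 2004.
7. Gold, E.M. Language identification in the limit. *Information and Control* 10, pp. 447–474, 1967.
8. Heinz, J. String extension learning. *ACL 2010*, pp. 897–906.
9. Karandikar, P., Kufleitner, M. and Schnoebelen, Ph. On the index of Simon's congruence for piecewise testability. *Information Processing Letters* 115, pp. 515–519, 2015.
10. Kim, S., Han, Y.-S., Ko, S.-K. and Salomaa, K. On Simon's congruence closure of a string. *DCFS 2022*; journal version in *Theoretical Computer Science*, 2023.
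11. Ruiz, J. and García, P. Learning k-piecewise testable languages from positive data. *ICGI 1996*, LNAI 1147.
12. Sakarovitch, J. and Simon, I. Subwords. Chapter 6 of M. Lothaire, *Combinatorics on Words.* Addison-Wesley, 1983.
13. Schnoebelen, Ph. and Vialard, I. On the piecewise complexity of words. arXiv:2412.16560, 2024.
14. Simon, I. Piecewise testable events. *Automata Theory and Formal Languages*, LNCS 33, pp. 214–222, 1975.
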